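# Estimating the Maximum Expected Value: The Price of Guaranteeing the Direction of the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum sample average never underestimates the largest of $M$ means on average, and cross validation never overestimates it. We ask how much accuracy any estimator must give up to offer either guarantee. With $n$ samples per variable and only finite variances, we determine the minimax mean squared error for all $M,n\ge2$. In units of the largest variance, it is of order $M^{1/n}-1$ without a guarantee. Non-positive bias costs one sample: the order becomes $M^{1/(n-1)}-1$, and cross validation with a robust selection step attains it. Non-negative bias is far more expensive: the minimax error is exactly $M/n$, attained by the maximum sample average. If the estimator can be tuned to the noise level, this improves to order $M^{1/\lfloor n/2\rfloor}-1$. For tuned estimators with non-positive bias we also find the exact asymptotic constant, and cross validation attains it.

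## 1 Introduction

Many problems in learning and optimization require the value of the best of several options, each observed only through noise. Formally, let $V=(V_1,\dots,V_M)$ be independent random variables with means $\mu_i$ and finite variances $\sigma_i^2$. From $n$ samples of each variable, we want to estimate
$$\mu_*=\max_i\mu_i .$$

Unbiased estimation is impossible even for two normal variables (Blumenthal and Cohen, 1968). Van Hasselt (2013) argues that the *direction* of the bias can then matter as much as its size. He shows that the maximum estimator (ME), here the largest sample average, has non-negative bias for every $V$, and that cross validation (CV) has non-positive bias for every $V$. He suggests that such a guarantee may be worth some loss of accuracy.

We ask how large that loss must be. At unit variance, the worst-case mean squared error (MSE) of both estimators is at least of order $M/n$. Robust estimators achieve $(\log M)/n$ when $\log M\le n$, but their bias can have either sign. Is the gap caused by the guarantee?

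The answer depends on the direction. For non-negative bias the entire gap is unavoidable: no estimator with this guarantee improves on the ME in the worst case, unless it is given the noise level. For non-positive bias almost none of the gap is necessary, and a suitable form of CV is optimal among all estimators with the guarantee.

Two applications show where these guarantees are used.

**Conservative evaluation.** Averaging independent repetitions of an experiment removes variance but leaves bias. If the bias is non-positive, a long-run average above a baseline shows that some option really beats the baseline.

**Optimality gaps.** In stochastic optimization, non-negative bias is used to bound how much better than a given solution the optimum can be (Mak, Morton and Wood, 1999). Our results show when such a bound can be made robust to heavy tails.

**Overview.** Related work and notation complete this section. Section 2 formulates the guarantees as constraints. Section 3 gives the estimators and the theorems, and Section 4 illustrates them. Sections 5 and 6 discuss and conclude. The proofs are in the appendix.

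### 1.1 Related Work

Aven (1985) bounds the bias of the ME by the variances of the individual estimates. Viakhirev, Borodin and Mkrtchian (2026) find the sharp constant for independent noise, and settle van Hasselt's conjectured bound on the bias of CV. These results concern selection by unbiased estimates, and give a bias of order $\sqrt{M/n}$ in our setting. We optimize over all estimators.

Shah and Li (2026) study the cost of exactly unbiased evaluation of a fixed selection rule. They show that it is possible precisely when the rule uses at most $n-1$ samples, and derive Gaussian minimax rates for fixed $M$. This is the closest precedent we know for the lost sample in Theorem 2. Their proof compares degrees in a polynomial identity. Our target is $\mu_*$ itself and our constraint is an inequality, so a different argument is needed.

For a single mean, sub-Gaussian deviations under finite variance are obtained by the median of means (Nemirovski and Yudin, 1983) and by the M-estimator of Catoni (2012). Devroye et al. (2016) study the limits of such results, and Bubeck, Cesa-Bianchi and Lugosi (2013) apply them to bandits. Van Parys and Zwart (2025, 2026) study conservative estimators of a heavy-tailed mean, and optimal estimators derived by convex analysis. This literature controls deviation probabilities rather than the sign of the expected error. Our unconstrained baseline, Theorem 1, uses its standard ideas.

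The function $\Psi$ in Theorem 5 is the equal-variance case of Nishiyama's (2019) bound on Kullback–Leibler divergence given means and variances; see also Timpanaro et al. (2019). Our lower bounds in Theorems 1, 2 and 5 use the classical comparison of mixtures (Ingster and Suslina, 2003).

### 1.2 Preliminaries

Throughout, $M,n\ge2$ and all $Mn$ samples are independent. An estimator $T$ is a measurable function of the samples with finite mean under every $V$. Randomization does not help, since averaging it out preserves the bias and cannot increase the MSE. We write $\sigma_{\max}=\max_i\sigma_i$, $\|Z\|_p=(E|Z|^p)^{1/p}$, and
$$\rho(m)=M^{1/m}-1 .$$
The symbol $\asymp$ means equality up to universal constant factors, and $C$ is a universal constant that may change between lines. We have $\rho(m)\ge(\log M)/m$. Moreover, $\rho(m)\asymp(\log M)/m$ if $\log M\le m$, and $\rho(m)\asymp M^{1/m}$ otherwise.

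The variable $x\,\mathrm{Ber}(p)$ equals $x$ with probability $p$ and $0$ otherwise.

## 2 The Direction of the Bias as a Constraint

Let $\mathcal E^0$ be the class of all estimators, and let
$$\mathcal E^-=\{T: ET\le\mu_*\text{ for every }V\},\qquad \mathcal E^+=\{T: ET\ge\mu_*\text{ for every }V\}.$$
For $s\in\{0,-,+\}$ we measure accuracy in two ways.

**Unknown noise level.** Let $A^s$ be the infimum of the numbers $R$ for which some $T\in\mathcal E^s$ satisfies
$$E(T-\mu_*)^2\le R\,\sigma_{\max}^2\quad\text{for every }V.$$

**Tuned estimators.** If we expect a certain noise level, normalized to one, we may ask for accuracy only up to that level:
$$R^s=\inf_{T\in\mathcal E^s}\ \sup_{V:\ \sigma_{\max}\le1}E(T-\mu_*)^2 .$$
Clearly $R^0\le R^s\le A^s$.

A tuned estimator must keep its guarantee when the expected noise level is wrong, as the ME and CV do. Otherwise, shifting any estimator by its worst-case root MSE would supply either guarantee.

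The results of Section 3 are summarized below.

| Bias | Tuned, $R^s$ | Unknown noise level, $A^s$ |
|---|---|---|
| unrestricted | $\asymp M^{1/n}-1$ | $\asymp M^{1/n}-1$ |
| non-positive | $\asymp M^{1/(n-1)}-1$ | $\asymp M^{1/(n-1)}-1$ |
| non-negative | $\asymp M^{1/\lfloor n/2\rfloor}-1$ | $=M/n$ |

## 3 Optimal Estimators for the Maximum Expected Value

### 3.1 The Maximum Quantile Score

A *score* $Y_i$ is a statistic computed from $m$ samples of $V_i$. Fix an index $i_*$ with $\mu_{i_*}=\mu_*$, and define the overshoot and the undershoot
$$U=\max_i\,(Y_i-\mu_i)_+,\qquad L=(\mu_*-Y_{i_*})_+ .$$
Then
$$\big|\max_iY_i-\mu_*\big|\le\max(U,L).\tag{1}$$
All $M$ variables contribute to $U$, but only one contributes to $L$. A good score should therefore lean downward when $M$ is very large.

The *quantile score* forms $B$ disjoint blocks of $\lfloor m/B\rfloor$ samples and returns the $r$-th smallest block average. With $u=(\log M)/m$, we take
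$$
B=\lceil\log M\rceil,\quad r=\lceil B/2\rceil\quad\text{if }u<1;\qquad
B=m,\quad r=1+\lfloor m/(2u^2)\rfloor\quad\text{if }u\ge1 .
$$
As $M$ grows, this moves from a median of means to the sample minimum. It does not use the noise level.

**Theorem 1.** $R^0\asymp A^0\asymp M^{1/n}-1$. The maximum quantile score with $m=n$ attains this order.

### 3.2 Non-Positive Bias

Given a score, compute it from $m<n$ samples of each variable, and let $I$ be the first index with maximal score. The CV estimate is the plain average of the other $n-m$ samples of $V_I$. Its mean is $E\mu_I\le\mu_*$, whatever the score. Since $\mu_*-\mu_I\le U+L$, conditioning on $I$ gives
$$E(T-\mu_*)^2\le\big(\|U\|_2+\|L\|_2\big)^2+\frac{\sigma_{\max}^2}{n-m}.\tag{2}$$
Averaging over several such splits preserves the mean and, by convexity, the bound (2).

**Theorem 2.** $R^-\asymp A^-\asymp M^{1/(n-1)}-1$. CV with the quantile score attains this order, using $m=n-1$ if $\log M\ge n-1$ and $m=\lceil n/2\rceil$ otherwise.

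CV visibly loses a sample, because it holds one out. The theorem says that every estimator in $\mathcal E^-$ loses one, including estimators that never split the data.

To see why, suppose some variables show a large value $x$ in all $n$ samples. They may be constants, so an accurate estimator must report about $x$. They may also be the lucky members of a group with much lower means, in which case reporting $x$ gives a positive bias. Such a group can be detected only through its less lucky members, which show $x$ at most $n-1$ times. A background of $x\,\mathrm{Ber}(x^{-2})$ variables hides these members once $Mx^{-2(n-1)}$ is large enough.

### 3.3 Non-Negative Bias

In the other direction, robust scores bring no improvement when the noise level is unknown.

**Theorem 3.** $A^+=M/n$, and the ME attains this value. For $n\in\{2,3\}$, also $R^+=M/n$.

For larger $n$, tuning helps. Let $\ell=\min(\lfloor n/2\rfloor,\lceil\log M\rceil)$ and $b=\lfloor n/(2\ell)\rfloor$. Let $Z_{i,1},\dots,Z_{i,2\ell}$ be averages of disjoint blocks of $b$ samples of $V_i$, and let $Y_i$ be the $\ell$-th smallest of them. Define
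$$
T^+=\max_iY_i+\gamma+\gamma\max_i\prod_{j=1}^{\ell}\frac{|Z_{i,2j-1}-Z_{i,2j}|}{\gamma},\qquad \gamma^2=\frac{2M^{1/\ell}}{b}.\tag{3}
$$
The last term is small in mean square at the expected noise level. Under any distribution, the last two terms together make up, on average, for what $Y_{i_*}$ loses by ignoring the upper tail.

**Theorem 4.** $R^+\asymp M^{1/\lfloor n/2\rfloor}-1$. The estimator $T^+$ belongs to $\mathcal E^+$ and attains this order.

The factor one half has a simple source. To account for a rare large value, an estimator must add a bonus when that value appears several times. Once it fills more than half of the sample, the data are better explained by a high mean with rare *low* values. Accuracy in that case rules out a sufficient bonus.

### 3.4 Exact Constants

Define the increasing function $\Psi$ on $(0,\infty)$ by
$$\Psi\big(\theta\tanh(\theta/2)\big)=4\sinh^2(\theta/2),\qquad\theta>0 .$$
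It satisfies $\Psi(u)\sim2u$ as $u\to0$, and $\Psi(u)\sim e^u$ as $u\to\infty$.

**Theorem 5.** As $M,n\to\infty$, at any relative rate,
$$R^0\sim\frac14\,\Psi\Big(\frac{\log M}{n}\Big),\qquad R^-\sim\Psi\Big(\frac{\log M}{n-1}\Big).$$
The second value is attained asymptotically by CV with a suitable score. In particular,
$$R^-/R^0\sim4\,M^{1/(n(n-1))}.$$

When $(\log M)/n\to\infty$, the optimal CV estimator in the proof is leave-one-out CV with the quantile score. It needs no tuning, so in that regime $A^-\sim R^-$ as well.

## 4 Concrete Illustrations

### 4.1 Rare Large Returns

The robust selection step in Theorem 2 is needed. Suppose CV selects by the average of $m$ samples. Let $x=\sqrt{Mm}$, let $V_1$ be the constant $3x/(4m)$, and let the other variables be $x\,\mathrm{Ber}(1/(Mm))$. All variances are at most one, and $V_1$ is best by at least $x/(4m)$.

With probability at least $1-e^{-1/2}$, some inferior variable shows $x$ among its selection samples and displaces $V_1$. The bias is therefore below $-0.09\sqrt{M/m}$. This applies to both the low-bias and the low-variance CV of van Hasselt (2013) with sample averages, for any number of equal folds. With the quantile score, the whole MSE is at most $C(\log M)/n$ whenever $\log M\le n$.

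### 4.2 Many Options and Few Repetitions

When many configurations are each run only a few times, the exponents separate. The table gives the order of the minimax MSE as $M\to\infty$ with $n$ fixed.

| $n$ | Unrestricted | Non-positive | Non-negative, tuned | Non-negative, untuned |
|---|---|---|---|---|
| 2 | $M^{1/2}$ | $M$ | $M$ | $M$ |
| 3 | $M^{1/3}$ | $M^{1/2}$ | $M$ | $M$ |
| 4 | $M^{1/4}$ | $M^{1/3}$ | $M^{1/2}$ | $M$ |
| 5 | $M^{1/5}$ | $M^{1/4}$ | $M^{1/2}$ | $M$ |

## 5 Discussion

The two guarantees make different demands. To avoid overestimation, it suffices to evaluate one selected variable without bias, so only its outliers enter the estimate. To avoid underestimation, an estimator must allow for a rare large value in any of the $M$ variables. Without a reference scale it must react to a single outlier, and it then collects variance from all of them.

These are worst-case results under a variance bound. The lower bounds use only variables with at most two values, but those values can be far apart. Assumptions such as normality or a known range exclude these examples and lead to a different problem.

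Some leading constants remain open: that of $R^+$ for $n\ge4$, that of $A^0$, and that of $A^-$ when $\log M=O(n)$. Theorem 5 also does not cover fixed $M$ or fixed $n$. The orders in Theorems 1–4 hold without restriction.

## 6 Conclusion

Under finite variances, guaranteeing non-positive bias costs one sample and a constant factor, and cross validation with robust selection achieves this. Guaranteeing non-negative bias costs half of the samples when the noise level is given. When it is not, the maximum sample average is exactly minimax.

## Appendix

In the lower bounds, $T$ is an estimator with MSE at most $R<\infty$ whenever $\sigma_{\max}\le1$. From $u\le e^u-1\le ue^u$ we obtain
$$\rho(m)\le3M^{1/m}\rho(n)\quad\text{whenever }m\ge n/3.\tag{4}$$

**Lemma 1.** For each $i$, let $Z_{i,1},\dots,Z_{i,B}$ be independent, with mean $\mu_i$ and variance at most $s^2$. Let $Y_i$ be the $r$-th smallest, and put $d=B-r+1$. Then
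$$\|U\|_{2d}^2\le\Big(M\tbinom Bd\Big)^{1/d}s^2,\qquad \|L\|_{2r}^2\le\tbinom Br^{1/r}s^2\le\frac{eB}{r}s^2 .$$

*Proof.* At least $d$ of the $Z_{i,j}$ are at least $Y_i$. Hence
$$(Y_i-\mu_i)_+^{2d}\le\sum_{|S|=d}\prod_{j\in S}(Z_{i,j}-\mu_i)^2 .$$
Take expectations and sum over $i$. For $L$, apply the same argument to the $r$ smallest values at index $i_*$. ∎

**Proof of Theorem 1.** We first bound the quantile score for general $m\ge1$. All bounds scale with $\sigma_{\max}^2$, so suppose $\sigma_{\max}\le1$.

If $u<1$, then $\log M\le B\le\min(m,2\log M)$. The block variances are at most $2B/m\le4u$, and $d,r\ge B/2$. Lemma 1 gives
$$\|U\|_{2d}^2\le16e^2u,\qquad\|L\|_{2r}^2\le8eu.\tag{5}$$
If $u\ge1$, then $d\ge m(1-1/(2u^2))\ge m/2$, so $(\log M)/d\le u+1/u$. Also $r\ge m/(2u^2)$. Lemma 1 gives
$$\|U\|_{2d}^2\le\tbinom m{r-1}^{1/d}e^{u+1/u}\le4e^{u+1},\qquad\|L\|_{2r}^2\le2eu^2.\tag{6}$$
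In both cases,
$$\|U\|_2^2+\|L\|_2^2\le C\rho(m)\,\sigma_{\max}^2.\tag{7}$$
With (1), this proves $A^0\le C\rho(n)$.

For the lower bound, put $p=M^{-1/n}$ and $x=(p(1-p))^{-1/2}$. Under $P_0$, all variables are $x\,\mathrm{Ber}(p)$. Under $P_1$, one uniformly chosen variable is replaced by the constant $x$. The likelihood ratio is
$$\Lambda=\frac1M\sum_ip^{-n}\,\mathbf 1\{\text{all samples of }V_i\text{ equal }x\},$$
and $E_0\Lambda^2=1+(p^{-n}-1)/M\le2$. By Cauchy–Schwarz,
$$\sqrt{\rho(n)}=x-px=E_1(x-T)+E_0[\Lambda(T-px)]\le(1+\sqrt2)\sqrt R.\qquad∎$$

**Lemma 2.** Let $0<q\le1/4$ and $W=(Mq^5/(2n))^{1/(n-1)}$. If $W\ge2q^{-2}$, then
$$\sqrt{R^-}\ge\sqrt{W-q^{-2}}\,\Big((1-q)e^{-q/2}-e^{-1/(4q)}\Big).$$

*Proof.* Let $T\in\mathcal E^-$, and set
$$p=\frac1{W-q^{-2}}\le q^2,\qquad x=p^{-1/2},\qquad\varepsilon=\frac1{Mq^{n+1}},\qquad\eta=\varepsilon\,\frac{q^n-p^n}{1-p^n}.$$
Since $M\ge W^{n-1}q^{-5}\ge q^{-2n-3}$, we have $\eta\le\varepsilon\le1/2$. Also $M\eta\ge M\varepsilon q^n/2=1/(2q)$.

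Consider two priors, each choosing the $M$ distributions independently.

- In the first, $V_i$ is $x\,\mathrm{Ber}(q)$ with probability $\varepsilon$, and $x\,\mathrm{Ber}(p)$ otherwise.
- In the second, $V_i$ is the constant $x$ with probability $\eta$, and $x\,\mathrm{Ber}(p)$ otherwise.

Write $Q_t=\mathrm{Ber}(t)^{\otimes n}$. After division by $x$, the samples of one variable have the respective laws
$$G=(1-\varepsilon)Q_p+\varepsilon Q_q,\qquad H=(1-\eta)Q_p+\eta Q_1 .$$
The choice of $\eta$ makes $G$ and $H$ agree at $\mathbf 1=(1,\dots,1)$. At every other point, $H\ge Q_p/2$ and $G-H=\varepsilon(Q_q-\kappa Q_p)$, where $\kappa=(1-q^n)/(1-p^n)$. Expanding the square,
$$
\begin{aligned}
\sum_{z\ne\mathbf 1}\frac{(Q_q(z)-\kappa Q_p(z))^2}{Q_p(z)}
&=\Big(\frac{q^2}p+\frac{(1-q)^2}{1-p}\Big)^n-\Big(\frac{q^2}p\Big)^n-\kappa(1-q^n)\\
&\le n\Big(1+\frac{q^2}p\Big)^{n-1}=n(q^2W)^{n-1},
\end{aligned}
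$$
where we used $(1-q)^2\le1-p$. Therefore
$$\chi^2(G\|H)\le2\varepsilon^2n(q^2W)^{n-1}=q/M .$$
So the likelihood ratio of $G^{\otimes M}$ to $H^{\otimes M}$ has second moment at most $e^q$ under $H^{\otimes M}$.

Under the first prior, $\mu_*\le qx$ always. The guarantee thus gives $E_GT\le qx$. Under the second, $\sigma_{\max}\le1$ always, and $\mu_*=x$ except with probability $(1-\eta)^M\le e^{-1/(2q)}$. Cauchy–Schwarz and the triangle inequality give
$$(1-q)x\le E_G(x-T)\le e^{q/2}\sqrt{E_H(x-T)^2}\le e^{q/2}\big(\sqrt R+xe^{-1/(4q)}\big).$$
Rearranging proves the lemma. ∎

**Proof of Theorem 2.** By (2) and (7), $A^-\le C\rho(m)+1/(n-m)$. If $\log M\ge n-1$ and $m=n-1$, both terms are at most $C\rho(n-1)$. Otherwise $m=\lceil n/2\rceil$ and $(\log M)/m<2$, so both terms are at most $C(\log M)/n\le C\rho(n-1)$.

For the lower bound, take $q=1/4$ in Lemma 2. Since $n\le2^{n-1}$, we have $W\ge2^{-12}M^{1/(n-1)}$. If $M^{1/(n-1)}\ge2^{17}$, the lemma applies and its last factor exceeds $1/4$, so $R^-\ge W/32$. If $M^{1/(n-1)}<2^{17}$, use $R^-\ge R^0$, Theorem 1 and (4). ∎

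**Lemma 3.** If $T\in\mathcal E^+$, then for $k=\lfloor n/2\rfloor$ and every $a>0$,
$$a^2\le R\Big(1+\frac1M\sum_{j=1}^k\binom nja^{2j}\Big).\tag{8}$$
If the MSE of $T$ is at most $R\sigma_{\max}^2$ for every $V$, then (8) also holds with $k=1$.

*Proof.* We let $x\to\infty$ with $M,n,a,R$ fixed. For $z\in\{0,1\}^n$, let $|z|$ be its number of ones. Let $t_i(z)$, which depends on $x$, be the value of $T-1/x$ when the samples of $V_i$ equal $xz$ and all other samples are zero. The value $t(0)=t_i(0)$ does not depend on $i$.

First let every variable be $x\,\mathrm{Ber}(x^{-2})$. Then $\sigma_{\max}\le1$ and $\mu_*=1/x$. Each data set just described has probability at least $x^{-2|z|}(1-x^{-2})^{Mn}$, so
$$t(0)^2+\sum_i\sum_{z\ne0}x^{-2|z|}t_i(z)^2\le R+o(1).\tag{9}$$

Next we show that
$$t_i(z)=o(x^{|z|})\quad\text{if }|z|>k.\tag{10}$$
Let $V_i$ be $x\,\mathrm{Ber}(1-x^{-2})$ and the other variables zero. Again $\sigma_{\max}\le1$, and the pattern $z$ has probability $(1-o(1))x^{-2(n-|z|)}$. The MSE bound gives $t_i(z)=O(x+x^{n-|z|})$. If $|z|>\lfloor n/2\rfloor$, then $|z|>\max(1,n-|z|)$, and (10) follows.

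Under the stronger MSE assumption, take $V_i=x\,\mathrm{Ber}(1/2)$ instead. Every pattern has probability $2^{-n}$ and the MSE is $O(x^2)$. Hence $t_i(z)=O(x)$, which gives (10) with $k=1$.

Finally let $V_i$ be $x\,\mathrm{Ber}(a/x)$ and the other variables zero, so that $\mu_*=a$. The guarantee gives
$$a-1/x\le\sum_z(a/x)^{|z|}\,|t_i(z)| .$$
Average over $i$ and use (10):
$$a\le|t(0)|+\sum_i\sum_{1\le|z|\le k}\frac{a^{|z|}}M\cdot x^{-|z|}|t_i(z)|+o(1).$$
Cauchy–Schwarz and (9) give (8) in the limit. ∎

**Proof of Theorem 3.** With $k=1$, (8) reads $R\ge a^2/(1+na^2/M)$. Letting $a\to\infty$ gives $A^+\ge M/n$, and $R^+\ge M/n$ for $n\in\{2,3\}$.

The ME is in $\mathcal E^+$ by Jensen's inequality. Its squared error is at most the sum of the squared errors of the $M$ sample averages, so its MSE is at most $M\sigma_{\max}^2/n$. ∎

**Proof of Theorem 4.** Put $k=\lfloor n/2\rfloor$, so that $n\le3k$.

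*Lower bound.* If $M^{1/k}\ge8$, take $a^2=M^{1/k}/8\ge1$ in (8). The sum is at most $2^na^{2k}\le M$, so $R^+\ge M^{1/k}/16$. If $M^{1/k}<8$, use $R^+\ge R^0$, Theorem 1 and (4).

*Direction of the bias.* Let $V$ be arbitrary. Write $Z_j=Z_{i_*,j}$ and $g=E|Z_1-Z_2|$. Since $\ell L\le\sum_{j=1}^{2\ell}(\mu_*-Z_j)_+$,
$$EL\le2E(\mu_*-Z_1)_+=E|Z_1-\mu_*|\le g,$$
where the last step is Jensen's inequality. Keep only the index $i_*$ in both maxima of (3). Independence of the pairs gives
$$ET^+\ge\mu_*-g+\gamma+\gamma(g/\gamma)^\ell\ge\mu_*,$$
because $y\le1+y^\ell$ for all $y\ge0$.

*Accuracy.* Let $\sigma_{\max}\le1$. Lemma 1 with $B=2\ell$, $r=\ell$ and $s^2=1/b$ bounds each of $\|U\|_2^2$ and $\|L\|_2^2$ by $2\gamma^2$. Hence $\|\max_iY_i-\mu_*\|_2\le2\gamma$. The last term in (3) has second moment at most $\gamma^2M(2/(b\gamma^2))^\ell=\gamma^2$. Since $b\ge n/(4\ell)$,
$$E(T^+-\mu_*)^2\le16\gamma^2\le128\,\ell M^{1/\ell}/n .$$
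If $\ell=\lceil\log M\rceil$, this is at most $C(\log M)/n\le C\rho(k)$. Otherwise $\ell=k<\log M$, and it is at most $64M^{1/k}\le C\rho(k)$. ∎

Theorem 5 needs a sharper score. It is an M-estimator in the manner of Catoni (2012), with an influence function that bounds an exponential moment on one side and an ordinary mean on the other. Write $h_\theta=\sinh(\theta/2)$ and $c=\cosh(\theta/2)$, so that $c^2=1+h_\theta^2$.

**Lemma 4.** For every $\theta>0$ there is a nondecreasing Lipschitz function $\varphi$, with $\varphi(-\infty)<0$ and $\varphi(\infty)=\infty$, such that for every $Z$ with variance at most one,
$$EZ=-h_\theta\ \Rightarrow\ Ee^{\varphi(Z)}\le1,\qquad EZ=h_\theta\ \Rightarrow\ E\varphi(Z)\ge\theta\tanh(\theta/2).$$
For bounded $\theta$, its Lipschitz constant is $O(\theta)$.

*Proof.* Put $w=\theta/\sinh\theta\in(e^{-\theta},1)$, and define
$$f(y)=\cosh\theta+\frac{y\sinh\theta}c+\alpha(y^2-c^2),\qquad\alpha=\frac{\cosh\theta-w}{2c^2}>0,$$
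$$g(y)=\frac{\theta y}c-\beta(y^2-c^2),\qquad\beta=\frac{\theta\coth\theta-1}{2c^2}>0 .$$
Direct calculation gives
$$f(\pm c)=e^{\pm\theta},\qquad cf'(c)=e^\theta-w,\qquad cf'(-c)=w-e^{-\theta}>0,\qquad4\alpha f-(f')^2\equiv\frac{1-w^2}{c^2}.$$
Thus $f>0$, and its minimizer $y_0$ is less than $-c$.

The same identities show that $D=\log f-g$ and $D'$ both vanish at $\pm c$. The polynomial $fD'=f'-fg'$ is a cubic with leading coefficient $2\alpha\beta>0$. Its roots are $\pm c$ and, by Rolle's theorem, one point between them. The successive signs of $D'$ are therefore $-,+,-,+$, and $D\ge0$ everywhere.

Set $\varphi(y)=\log f(\max(y,y_0))$. It is nondecreasing and has the stated limits. Since $g$ increases on $(-\infty,-c]$, we have $g\le\varphi\le\log f$.

In both cases of the lemma, $EZ^2\le c^2$. In the first, $Ef(Z)\le\cosh\theta-2h_\theta^2=1$. In the second, $Eg(Z)\ge\theta h_\theta/c=\theta\tanh(\theta/2)$.

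Finally, $|f'/f|\le\sqrt{\alpha/f(y_0)}=2\alpha c/\sqrt{1-w^2}$. This is continuous in $\theta>0$. It is $O(\theta)$ near zero, because $\alpha\sim\theta^2/3$ and $1-w^2\sim\theta^2/3$. ∎

Continuity of $\Psi$ and its behavior at $0$ and $\infty$ imply
$$\Psi(u')\sim\Psi(u)\quad\text{whenever }u'-u=o(\min(u,1)).\tag{11}$$

**Lemma 5.** Let $M,m\to\infty$, with $u=(\log M)/m$ either bounded or tending to infinity. Put $h=\frac12\sqrt{\Psi(u)}$. There are scores for which, uniformly over $\sigma_{\max}\le1$,
$$\|(U-h)_+\|_2+\|(L-h)_+\|_2=o(h).$$

*Proof.* Let $Y_i$ be the quantile score, with overshoot $U_0$ and undershoot $L_0$.

*Case $u\to\infty$.* Here $(r-1)/m\to0$ and $d\ge m/2$, so $\binom m{r-1}^{1/d}\to1$. By (6), $\|U_0\|_{2d}\le\tau$ for some $\tau\sim e^{u/2}\sim2h$, and $\|L_0\|_2=o(h)$. The inequality $(y-1)_+\le y^d/d$ for $y\ge0$ gives $\|(U_0-\tau)_+\|_2\le\tau/d=o(h)$.

Use the score $Y_i-h$. It satisfies $(U-h)_+\le(U_0-2h)_+$ and $(L-h)_+\le L_0$, which proves the claim.

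*Case $u$ bounded.* Let $\delta=(\log M)^{-1/3}$, and choose $\theta$ with $\theta\tanh(\theta/2)=(1+2\delta)u$. Then $h_\theta\sim h$ by (11), and $\theta^2=O(u)$. With $X_{ij}$ denoting the samples of $V_i$, define the finite statistic
$$S_i=\sup\Big\{t:\ \sum_{j=1}^m\varphi(X_{ij}-t)\ge(1+\delta)\log M\Big\}.$$

If $S_i>\mu_i+h_\theta$, the sum at $t=\mu_i+h_\theta$ reaches the threshold. By Lemma 4 and Markov's inequality, this has probability at most $M^{-1-\delta}$.

If $S_{i_*}<\mu_*-h_\theta$, the sum at $t=\mu_*-h_\theta$ is below the threshold. That sum has mean at least $(1+2\delta)\log M$ and variance $O(m\theta^2)=O(\log M)$. By Chebyshev's inequality, this has probability $O(\delta)$.

The union $\Omega$ of these $M+1$ events therefore has probability at most some $\pi=M^{-\delta}+O(\delta)$ that does not depend on $V$ and tends to zero.

Put $K=\pi^{-1/8}$. Use as score the point of $[Y_i-Kh,\,Y_i+Kh]$ nearest to $S_i$. It is at most $\max(S_i,Y_i-Kh)$ and at most $Y_i+Kh$, so
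$$(U-h_\theta)_+\le(U_0-Kh)_++(U_0+Kh)\mathbf 1_\Omega\le\frac{U_0^2}{Kh}+(U_0+Kh)\mathbf 1_\Omega .$$
Eventually $d,r\ge2$, so (5) and (6) give $\|U_0\|_4+\|L_0\|_4=O(h)$. By Hölder's inequality, the right side has $L^2$ norm $O(h/K+Kh\pi^{1/4})=o(h)$. The mirror-image inequality bounds $(L-h_\theta)_+$ in terms of $L_0$. Since $h_\theta\sim h$, the claim follows. ∎

**Proof of Theorem 5.** By passing to subsequences, we may assume that $(\log M)/n$ is bounded or tends to infinity.

*Upper bounds.* For $R^0$, apply (1) and Lemma 5 with $m=n$. For $R^-$, (2) and Lemma 5 give
$$R^-\le(1+o(1))\,\Psi\Big(\frac{\log M}m\Big)+\frac1{n-m}.$$
If $(\log M)/n\to\infty$, take $m=n-1$. The shift by $h$ in Lemma 5 then has no effect on the selected index. If $(\log M)/n$ is bounded, take $n-m=\lceil n/\sqrt{\log M}\,\rceil=o(n)$ and use (11). In both cases the last term is negligible.

*Lower bounds.* Put $v=\min(n,\log M)^{2/3}$, and choose $\theta$ with
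$$n\theta\tanh(\theta/2)=\log M-2v .$$
By (11), $4h_\theta^2\sim\Psi((\log M)/n)$.

Let $F_\pm$ be the laws on $\{-c,c\}$ with means $\pm h_\theta$. Both have variance one, and $(dF_+/dF_-)(y)=e^{\theta y/c}$. Under $P_0$, all variables have law $F_-$. Under $P_1$, one uniformly chosen variable has law $F_+$ instead. The likelihood ratio is $\Lambda=M^{-1}\sum_i\lambda_i$, where $\log\lambda_i=\theta\sum_jX_{ij}/c$.

Under $F_+$, the variable $\log\lambda_i$ has mean $\log M-2v$. Using $c\ge\theta/2$ and $\theta\le\sinh\theta$, its variance satisfies
$$n\theta^2/c^2\le\min(4n,2\log M)\le4v^{3/2}.$$
Let $\Lambda'=M^{-1}\sum_i\lambda_i\mathbf 1\{\lambda_i\le Me^{-v}\}$. Chebyshev's inequality under $F_+$ gives $E_0(\Lambda-\Lambda')\le4v^{-1/2}$. Independence gives $\mathrm{Var}_0\,\Lambda'\le e^{-v}$. Thus $E_0|\Lambda-1|\to0$, and the measure $\nu=\min(P_0,P_1)$ has mass $1-\xi$ with $\xi\to0$.

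For any estimator,
$$2R\ge\int\big[(T+h_\theta)^2+(T-h_\theta)^2\big]\,d\nu\ge2h_\theta^2(1-\xi),$$
which proves the lower bound for $R^0$.

If $T\in\mathcal E^-$, then $E_0T\le-h_\theta$. Splitting $P_0$ into $\nu$ and $P_0-\nu$ and applying Cauchy–Schwarz to each part gives
$$2h_\theta\le E_0(h_\theta-T)\le\sqrt R+\sqrt\xi\,\big(2h_\theta+\sqrt R\big).$$
Hence $R^-\ge(1-o(1))\Psi((\log M)/n)$. By (11), this suffices when $(\log M)/n$ is bounded.

When $(\log M)/n\to\infty$, apply Lemma 2 with $q$ fixed. Then $W\sim M^{1/(n-1)}\to\infty$, so
$$\liminf\sqrt{R^-/M^{1/(n-1)}}\ge(1-q)e^{-q/2}-e^{-1/(4q)}.$$
Let $q\to0$ and use $\Psi(u)\sim e^u$.

The formula for $R^-/R^0$ follows from (11) in the bounded case, and from $\Psi(u)\sim e^u$ in the other. ∎
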